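# A Short Proof of the Optimal Computation Time in Decentralized Uncoded Storage Elastic Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In elastic cloud computing, virtual machines may leave or join between the steps of a computation. In 2024, Huang et al. introduced Decentralized Uncoded Storage Elastic Computing (DUSEC), where $N$ machines of different speeds independently store random subsets of the data, all of the same size. They determined the optimal computation time without stragglers, in the limit of many datasets, by an algorithm that repeatedly merges groups of machines and redistributes their shared data. In this paper, we give a short, self-contained proof of their theorem. Because the storage is symmetric, averaging an assignment with a relabeled copy of itself moves load from any machine to any less loaded one. At most $N-1$ such transfers reach the cut-set bound, and they are found in $O(N)$ arithmetic operations once the speeds are sorted. In the same limit, the argument also gives the optimal time when every dataset with at least $r$ copies must be computed by $r$ machines.

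## I. Introduction

Low-priority Virtual Machines (VMs) in a cloud can be withdrawn or added while a job is running, so the work has to be reassigned at each time step. Yang et al. [1] handled this with coded storage, and Woolsey et al. [2] found the optimal coded assignment for VMs of different speeds. Ji et al. [3] studied uncoded storage, which supports a wider class of tasks. Huang et al. [4] then removed the need to coordinate storage among the VMs by adopting the random placement of Maddah-Ali and Niesen [5]. Their model is called Decentralized Uncoded Storage Elastic Computing (DUSEC).

The main theorem of [4] concerns equal storage sizes, many datasets and no stragglers. It says that the optimal time is the maximum, over $n$, of the amount of data stored only on the $n$ slowest VMs divided by their total speed. The lower bound is immediate, and the work lies in attaining it. The proof in [4] maintains groups of VMs with equal finishing times. Whenever two groups merge, it specifies how much of each shared class of datasets every VM gains or loses. We know of no other proof of this theorem in the literature.

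The value can also be deduced from Gale's supply–demand theorem [6], which imposes one inequality for each subset of VMs. Similar inequalities govern queues with random connectivity [7]. That route leaves achievability inside the cited theorem. Its usual proofs work on the exponentially large assignment, by augmenting paths or by perturbing an optimal solution, and they do not supply the $O(N)$ algorithm that [4] aims for.

Our contributions are as follows.

1. We prove the theorem of [4] with one operation, a transfer of load between two VMs. The proof tracks only the $N$ total loads. It needs no groups, flows, duality or compactness, and it applies whenever the amount of data stored by exactly a given set of VMs depends only on the size of that set.
2. The proof is itself an algorithm. For the DUSEC system with sorted speeds, it describes an optimal assignment by at most $N-1$ transfers, found in $O(N)$ arithmetic operations.
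3. The same proof gives a closed-form value for the load assignment problem with redundancy, posed in [4, Appendix E] for straggler mitigation.

The cut-set bound and our starting assignment both appear in [4]. The order of the transfers is the classical "T-transform" argument of Muirhead and of Hardy, Littlewood and Pólya [8], [9, Ch. 2], whose geometric form is Rado's theorem [10]. A related use of majorization for symmetric allocation occurs in auction theory [11]. What we add is the observation that relabeling VMs turns these transfers into valid operations on DUSEC assignments, so that they replace the whole rearrangement procedure of [4]. None of the cited results is used in the proofs.

*Notation Convention:* We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. The entries of a vector $\boldsymbol\mu$ are $\mu[n]$. The symbol $\mathcal V$ always denotes a nonempty subset of $[N]$.

## II. Problem Formulation

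We recall the model of [4] at one time step. There are $K$ datasets and $N$ available VMs. Each dataset stored by some VM must be processed by a VM that stores it, and the server adds up the results.

### A. Decentralized Storage and Computation Speeds

Each VM independently stores a uniformly random set of $M$ datasets, where $0<M<K$. Let $\mathcal A_{\mathcal V}$ be the class of datasets stored by exactly the VMs in $\mathcal V$. As in [4], we take $K$ large, neglect terms of order $o(K)$, and treat each class as divisible. Then $|\mathcal A_{\mathcal V}|/K=a_{|\mathcal V|}$, where

$$
a_k=\beta(\alpha-1)^k,\qquad \alpha=\frac{K}{K-M},\qquad \beta=\alpha^{-N}. \tag{1}
$$

The VMs are numbered so that their speeds satisfy $0<s[1]\le\dots\le s[N]$. Define $\ell_0=0$ and

$$
S_n=\sum_{i=1}^n s[i],\qquad \ell_n=\sum_{\mathcal V\subseteq[n]}a_{|\mathcal V|},\qquad n\in[N]. \tag{2}
$$

Thus $\ell_n$ is the amount of data stored only on the $n$ slowest VMs, written $|\mathcal L_n|/K$ in [4]. Under (1), the binomial theorem gives $\ell_n=\beta(\alpha^n-1)$.

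### B. Computation Assignment

An *assignment* $\boldsymbol M$ specifies, for each $\mathcal V$ and each $n\in\mathcal V$, the amount $\mu[n,\mathcal V]$ of class $\mathcal A_{\mathcal V}$ computed by VM $n$. It must satisfy

$$
\mu[n,\mathcal V]\ge0,\qquad \sum_{n\in\mathcal V}\mu[n,\mathcal V]=a_{|\mathcal V|}. \tag{3}
$$

**Computation Load.** The load of VM $n$ is $\mu[n]=\sum_{\mathcal V\ni n}\mu[n,\mathcal V]$. A vector $\boldsymbol\mu=(\mu[1],\dots,\mu[N])$ is *feasible* if it is the load vector of some assignment.

**Computation Time.** The time of an assignment is $c(\boldsymbol M)=\max_{n\in[N]}\mu[n]/s[n]$. Minimizing it subject to (3) is problem (9) of [4].

## III. Main Results

For the sizes in (1), the following statement is [4, Theorem 1].

**Theorem 1 (Optimal Computation Time).** *For any class sizes $a_1,\dots,a_N\ge0$ and speeds $0<s[1]\le\dots\le s[N]$, the minimum computation time subject to (3) is*

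$$
c^\star=\max_{n\in[N]}\frac{\ell_n}{S_n}=\frac{\ell_{n^*}}{S_{n^*}}, \tag{4a}
$$

*where $n^*\in[N]$ is any index such that*

$$
\frac{\ell_{n^*}}{S_{n^*}}\ge\frac{\ell_n-\ell_{n^*}}{S_n-S_{n^*}}\quad\text{for } n^*<n\le N, \tag{4b}
$$

$$
\frac{\ell_{n^*}}{S_{n^*}}\ge\frac{\ell_n}{S_n}\quad\text{for } 1\le n<n^*. \tag{4c}
$$

*In particular, the DUSEC system has $c^\star=\max_{n\in[N]}\beta(\alpha^n-1)/S_n$.*

The two conditions merely locate the maximum.

**Lemma 1.** *An index $n^*$ satisfies (4b) and (4c) if and only if it maximizes $\ell_n/S_n$. In particular, such an index exists.*

Lemma 1 and the converse bound take a few lines each, and are proved in Appendices A and B. We turn to achievability.

### A. Achievability Proof of Theorem 1

Put $c=\max_n\ell_n/S_n$. Call VM $n$ *underloaded*, *full* or *overloaded* according as $\mu[n]$ is less than, equal to or greater than its budget $c\,s[n]$. We need a feasible load vector with no overloaded VM. We begin with the instance used in [4, Example 1].

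**Example 1.** Let $N=4$, $\alpha=2$ and $\boldsymbol s=(1,2,5,5)$. Then $(\ell_1,\dots,\ell_4)=(1,3,7,15)/16$ and $c=15/208\approx0.0721$. In units of $1/208$, the budgets are $(15,30,75,75)$.

Giving each class $\mathcal A_{\mathcal V}$ to VM $\max\mathcal V$ produces the loads $(13,26,52,104)$. The class sizes do not change if VMs 1 and 4 exchange names, so $(104,26,52,13)$ is also feasible. Averaging the two assignments, with weight $2/91$ on the second, makes VM 1 full. Two more such steps finish the job.

| Step | VMs exchanged | Weight | Resulting loads |
|---|---|---|---|
| start | | | $(13,26,52,104)$ |
| 1 | 1 and 4 | $2/91$ | $(15,26,52,102)$ |
| 2 | 2 and 4 | $1/19$ | $(15,30,52,98)$ |
| 3 | 3 and 4 | $1/2$ | $(15,30,75,75)$ |

Every VM now finishes at time $c$. $\square$

The general step is the following.

**Lemma 2 (Load Transfer).** *Let $\boldsymbol\mu$ be feasible and let $0<\delta\le\mu[j]-\mu[i]$. Decreasing $\mu[j]$ by $\delta$ and increasing $\mu[i]$ by $\delta$ gives a feasible vector.*

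*Proof.* Take an assignment $\boldsymbol M$ with loads $\boldsymbol\mu$, and let $\tau$ be the transposition of $i$ and $j$. Since $|\tau(\mathcal V)|=|\mathcal V|$, the numbers $\mu'[n,\mathcal V]=\mu[\tau(n),\tau(\mathcal V)]$ form an assignment $\boldsymbol M'$. Its load vector is $\boldsymbol\mu$ with entries $i$ and $j$ exchanged. The constraints (3) are linear, so

$$
(1-\theta)\boldsymbol M+\theta\boldsymbol M',\qquad \theta=\frac{\delta}{\mu[j]-\mu[i]}\in(0,1], \tag{5}
$$

is also an assignment, and it has the required loads. $\blacksquare$

*Proof of achievability.* Start by giving all of $\mathcal A_{\mathcal V}$ to VM $\max\mathcal V$. For every $n$, the first $n$ VMs then carry total load $\ell_n$. We will only move load to a VM of smaller index, and we will never overload the receiver.

Suppose some VM is overloaded, and let $j$ be the first one. It has been overloaded from the start, and each step takes load from the first overloaded VM. Hence all earlier transfers took place within $[j]$, and these VMs still carry total load $\ell_j\le cS_j$. Some VM $i<j$ is therefore underloaded, and

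$$
\mu[i]<c\,s[i]\le c\,s[j]<\mu[j]. \tag{6}
$$

By (6), Lemma 2 allows us to move

$$
\delta=\min\bigl\{c\,s[i]-\mu[i],\ \mu[j]-c\,s[j]\bigr\} \tag{7}
$$

from $j$ to $i$, and this does not overload $i$.

Each transfer involves two VMs that are not full and makes at least one of them full. So the process stops after at most $N-1$ transfers. At that point no VM is overloaded, that is, $c(\boldsymbol M)\le c$. $\blacksquare$

### B. The Resulting Algorithm

This subsection is not needed for Theorem 1. It records the procedure just used and its cost.

> **Algorithm 1: Computation Assignment by Transfers**
>
> **Input:** sorted speeds $\boldsymbol s$ and $\ell_1,\dots,\ell_N$.
>
> 1. Set $c\leftarrow\max_n\ell_n/S_n$, and $\mu[n]\leftarrow\ell_n-\ell_{n-1}$ for all $n$.
> 2. While some VM is overloaded:
>    - let $j$ be the first overloaded VM and $i$ the first underloaded VM;
>    - compute $\delta$ by (7) and $\theta$ by (5), and record $(i,j,\theta)$;
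>    - set $\mu[i]\leftarrow\mu[i]+\delta$ and $\mu[j]\leftarrow\mu[j]-\delta$.
>
> **Output:** $\boldsymbol\mu$ and the recorded triples.

**Complexity.** By (7), no VM becomes newly overloaded or newly underloaded. The indices $i$ and $j$ therefore only move forward, and the algorithm uses $O(N)$ arithmetic operations and comparisons. Under (1), the inputs $\ell_n=\beta(\alpha^n-1)$ also take $O(N)$ operations.

**Recovering the assignment.** An assignment has $N2^{N-1}$ entries, which the triples describe implicitly. To dispatch one dataset, start from the list $(N,N-1,\dots,1)$. For each triple $(i,j,\theta)$ in order, independently exchange the names $i$ and $j$ in the list with probability $\theta$. Give the dataset to the first VM on the final list that stores it.

The initial list gives the starting assignment, and each random exchange performs the averaging (5). Thus this rule realizes the optimal assignment in expectation, in $O(N)$ steps per dataset.

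## IV. Extension to Straggler Mitigation

To tolerate stragglers, [4, Appendix E] fixes a redundancy $r\in[N]$, written $s+m$ there. Only classes with $|\mathcal V|\ge r$ are kept, each of their datasets is computed by $r$ VMs, and the results are encoded with a gradient code. For these classes, (3) is replaced by

$$
0\le\mu[n,\mathcal V]\le a_{|\mathcal V|},\qquad \sum_{n\in\mathcal V}\mu[n,\mathcal V]=r\,a_{|\mathcal V|}. \tag{8}
$$

No formula for the minimum of $c(\boldsymbol M)$ under (8) is given in [4]. The transfer argument provides one.

**Example 2 ($N=4$, $r=2$).** Let $\alpha=2$ and $\boldsymbol s=(2,2,5,5)$, and measure loads in units of $1/16$, the size of each class. Between them, VMs 1 and 2 must compute $\mathcal A_{\{1,2\}}$ twice. They must also compute, at least once, each of the six retained classes stored by exactly one of VMs 3 and 4. This is 8 units of load at total speed 4, so the time is at least $1/8$.

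Giving each class to its two holders of largest index produces the loads $(3,5,7,7)$. One transfer gives $(4,4,7,7)$, which attains time $1/8$. $\square$

**Theorem 2 (Optimal Computation Time with Redundancy).** *For any $r\in[N]$, class sizes $a_1,\dots,a_N\ge0$ and speeds $0<s[1]\le\dots\le s[N]$, the minimum of $c(\boldsymbol M)$ subject to (8) is $\max_{n\in[N]}\ell^{(r)}_n/S_n$, where*

$$
\ell_n^{(r)}=\sum_{k=0}^{\min(r-1,\,N-n)}(r-k)\binom{N-n}{k}\sum_{h=r-k}^{n}\binom nh a_{h+k}. \tag{9}
$$

The proof is in Appendix C. When $a_N=1$ and all other sizes vanish, the value is $\max_n(n+r-N)^+/S_n$. This recovers the optimal time for coded elastic computing in [2, Theorem 1].

## References

[1] Y. Yang, M. Interlandi, P. Grover, S. Kar, S. Amizadeh, and M. Weimer, "Coded elastic computing," in *Proc. IEEE ISIT*, 2019, pp. 2654–2658.

[2] N. Woolsey, R.-R. Chen, and M. Ji, "Heterogeneous computation assignments in coded elastic computing," arXiv:2001.04005, 2020.

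[3] M. Ji, X. Zhang, and K. Wan, "A new design framework for heterogeneous uncoded storage elastic computing," in *Proc. WiOpt*, 2022.

[4] W. Huang, X. You, K. Wan, R. C. Qiu, and M. Ji, "Decentralized uncoded storage elastic computing with heterogeneous computation speeds," arXiv:2403.00585, 2024.

[5] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, no. 4, pp. 1029–1040, 2015.

[6] D. Gale, "A theorem on flows in networks," *Pacific J. Math.*, vol. 7, pp. 1073–1082, 1957.

[7] L. Tassiulas and A. Ephremides, "Dynamic server allocation to parallel queues with randomly varying connectivity," *IEEE Trans. Inf. Theory*, vol. 39, no. 2, pp. 466–478, 1993.

[8] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*. Cambridge University Press, 1934.

[9] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

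[10] R. Rado, "An inequality," *J. London Math. Soc.*, vol. 27, pp. 1–6, 1952.

[11] S. Hart and P. J. Reny, "Implementation of reduced form mechanisms: a simple approach and a new characterization," *Economic Theory Bulletin*, vol. 3, pp. 1–8, 2015.

## Appendix A: Proof of Lemma 1

Put $\rho=\ell_{n^*}/S_{n^*}$. For $n>n^*$, condition (4b) reads $\ell_n-\ell_{n^*}\le\rho(S_n-S_{n^*})$, which is equivalent to $\ell_n\le\rho S_n$. Condition (4c) is the same inequality for $n<n^*$. Together they say that $\rho=\max_n\ell_n/S_n$. $\blacksquare$

## Appendix B: Converse Proof for Theorem 1

A class with $\mathcal V\subseteq[n]$ is computed entirely by the first $n$ VMs. Hence, for every assignment and every $n\in[N]$,

$$
\ell_n\le\sum_{i=1}^n\mu[i]\le c(\boldsymbol M)\,S_n.
$$

Thus $c(\boldsymbol M)\ge\max_n\ell_n/S_n$. $\blacksquare$

## Appendix C: Proof of Theorem 2

By (8), the VMs outside $[n]$ contribute at most $|\mathcal V\setminus[n]|\,a_{|\mathcal V|}$ to the required total $r\,a_{|\mathcal V|}$ of class $\mathcal A_{\mathcal V}$. Therefore

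$$
c(\boldsymbol M)\,S_n\ \ge\ \sum_{i=1}^n\mu[i]\ \ge\ \sum_{|\mathcal V|\ge r}\bigl(r-|\mathcal V\setminus[n]|\bigr)^+a_{|\mathcal V|}\ =\ \ell_n^{(r)}.
$$

The last equality follows by grouping the sets according to $k=|\mathcal V\setminus[n]|$ and $h=|\mathcal V\cap[n]|$. This proves the converse.

For achievability, give each retained class $\mathcal A_{\mathcal V}$ in full to each of the $r$ largest elements of $\mathcal V$. Exactly $(r-|\mathcal V\setminus[n]|)^+$ of these elements lie in $[n]$. So the first $n$ VMs carry total load $\ell_n^{(r)}$, for every $n$.

The constraints (8) are linear and invariant under relabeling the VMs, so Lemma 2 holds for them with the same proof. The achievability proof in Section III-A uses only Lemma 2, the order of the speeds and the initial totals. With $\ell_n^{(r)}$ in place of $\ell_n$, it yields an assignment satisfying (8) whose time is at most $\max_n\ell_n^{(r)}/S_n$. $\blacksquare$
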